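\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry,natbib,enumitem}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Sharp approximation limits for mixture composite regression models with a single tail component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many body components the mixture composite regression model of Fung, Tzougas and W\"uthrich needs to reproduce a two-stage model. In the latter, a logistic regression decides whether a claim is large, and a separate softmax gate selects the body component. Our example has $D$ independent fair binary covariates, two Gamma components of sufficiently small dispersion, and a constant probability of a large claim. For large $D$ and $2\le g\le e^{cD}$, with $c$ a small constant, the best Kullback--Leibler or squared Hellinger error with $g$ body components has exact order $\min\{1,\sqrt D/\log g\}$. The fitted coefficients are unrestricted. In the same range, the $\chi^2$ error stays bounded away from zero. The example is a worst case: a matching upper bound of order $B/\log g$ holds for every two-stage model with dummy-coded covariates, a fixed number $k\le g$ of components, and gate slopes of $\ell^1$-norm at most $B$, where $B\ge1$. If a second copy of the tail component is allowed, two body components represent the example exactly.
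\end{abstract}

\section{Introduction}

A regression model for claim severities has to describe both the many attritional claims and the few large ones. In a portfolio with many rating factors, one would like it to offer three things:
\begin{enumerate}
\item \textbf{Heterogeneous body}: The attritional claims may have several modes, whose probabilities vary with the covariates.
\item \textbf{Undistorted tail}: A good fit of these modes should not come at the expense of the probability of a large claim.
\item \textbf{Parsimony}: A simple claim distribution should need few mixture components.
\end{enumerate}

\citet{FTW} proposed the mixture composite regression model, which adds covariates to the splicing model of \citet{Reynkens}. It has $g$ truncated Gamma components below a threshold and one truncated Lomax component above it. A single softmax gate distributes the probability among all $g+1$ components. They prove consistency and an oracle property for a correctly specified model of fixed dimension. They also point out that the gate ties the estimation of the body to that of the tail.

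This paper measures the cost of that tie. In their model, the log-odds of a large claim are a concave function of the covariates. For a continuous covariate this is a visible restriction. In the application of \citet{FTW}, however, every variable is dummy-coded. Concavity then imposes nothing, and one can assign separate components to every tariff cell. The question is whether a moderate $g$ will do. Three lines of work bear on it.

\begin{itemize}
\item \textbf{Approximation by mixtures of experts.} Denseness is established by \citet{Norets}, \citet{FBL} and \citet{FT}, and rates in fixed dimension are given by \citet{JT} and \citet{MJ}. These results allow additional experts for every part of the response distribution. They do not cover a model in which all claims above a threshold must share one component.
\item \textbf{Self-normalized log-linear models.} To keep the tail probability constant, the sum of the unnormalized body weights must be constant. \citet{Andreas} study such a constraint, and theirs is the closest lower bound we know. On the binary cube, they bound the variance of the log-normalizer from below over the exact reparametrizations of a given model with a fixed set of classes. They ask for lower bounds on the loss of likelihood, and for stability under perturbation. Our setting allows both approximation and exponentially many latent classes.
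\item \textbf{Representation of functions on the cube.} \citet{MM} give exponential lower bounds for exact representation by mixtures of product distributions. \citet{OW} show that approximating the majority function on $D$ bits to constant error by a disjunctive normal form takes $\exp\{\Theta(\sqrt D)\}$ clauses. Their construction uses the random clauses of \citet{Talagrand}, and our upper bound builds on it. Their lower bound does not transfer, because a softmax gate with two classes already approximates majority arbitrarily well.
\end{itemize}

Our contributions are as follows.

Firstly, we construct an example with $D$ independent fair binary covariates, two Gamma components of small dispersion, and a tail that is free of covariates. For large $D$ and $\log g\le cD$, we show that every close fit understates the odds of a large claim by a prescribed factor on part of the portfolio. This part has probability at least a constant times $\min\{1,\sqrt D/\log g\}$. The fitted gates and component means may have arbitrary regression coefficients.

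Secondly, we prove a matching upper bound for all two-stage models with dummy-coded covariates and a fixed number of components. It depends on the dimension only through the $\ell^1$-norm of the gate slopes. In the example, a small Kullback--Leibler error $\epsilon\ge D^{-1/2}$ therefore takes $\exp\{\Theta(\sqrt D/\epsilon)\}$ components. A small $\chi^2$ error takes $\exp\{\Theta(D)\}$ components.

Finally, we draw the consequences for estimation. No choice of penalty or algorithm avoids the bound, but a small change of the gate does.

Section \ref{sec:model} defines the two model classes and Section \ref{sec:example} the example. Section \ref{sec:approx} states the bounds, Section \ref{sec:est} turns to estimation, and Section \ref{sec:disc} discusses their scope. The two theorems are proved in Appendix \ref{apx}.

\section{Modeling framework}\label{sec:model}

Let $Y>0$ be the claim severity and let $X\in\{0,1\}^D$ be the covariate vector, with categorical variables entering through dummies. We do not count the intercept in $D$, and we write linear predictors as affine functions of $x$. Fix a splicing threshold $\tau>0$. The truncated Gamma and Lomax probability densities are
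\[
f(y;\mu,\phi)\propto y^{1/\phi-1}e^{-y/(\phi\mu)}1\{0<y\le\tau\},\qquad
h(y;\theta,\eta)\propto (y+\theta)^{-\eta-1}1\{y>\tau\}.
\]

The model of \citet{FTW} is the class $\mathcal C_g$ of conditional densities
\begin{equation}\label{eq:coupled}
q(y|x)=\frac{\sum_{j=1}^g e^{\alpha_j(x)}f(y;e^{\beta_j(x)},\phi_j)+h(y;\theta,e^{\nu(x)})}{1+\sum_{j=1}^g e^{\alpha_j(x)}},
\end{equation}
where $\alpha_j,\beta_j,\nu$ are arbitrary affine functions and $\phi_j,\theta>0$. Splitting a component into two halves shows that $\mathcal C_g\subset\mathcal C_{g+1}$.

A \emph{two-stage model} is the hierarchical mixture \citep{JJ}
\begin{equation}\label{eq:twostage}
p(y|x)=\frac{e^{\gamma(x)}}{1+e^{\gamma(x)}}\sum_{l=1}^k\frac{e^{u_l(x)}}{N(x)}f(y;e^{\beta_l(x)},\phi_l)+\frac{h(y;\theta,e^{\nu(x)})}{1+e^{\gamma(x)}},
\qquad N(x)=\sum_{l=1}^ke^{u_l(x)},
\end{equation}
where $\gamma$ is also affine and $u_l(x)=a_{l0}+\sum_{i=1}^Da_{li}(2x_i-1)$. We write $\mathcal T_k(B)$ for the class of these models with $\max_l\sum_{i=1}^D|a_{li}|\le B$.

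Errors are averaged over the covariates:
\begin{align*}
\TV(p,q)&=\tfrac12\,\E\!\int|p-q|\,dy,& d_H^2(p,q)&=\E\!\int(\sqrt p-\sqrt q)^2\,dy,\\
\KL(p,q)&=\E\!\int p\log(p/q)\,dy,& \chi^2(p,q)&=\E\!\int (p-q)^2/q\,dy.
\end{align*}
We use the standard inequalities $\TV^2\le d_H^2\le\KL\le\chi^2$.

\section{Motivating example}\label{sec:example}

Fix $\rho\in(0,1)$ and $0<\mu_1<\mu_2<\tau$. Let $X$ be uniform on $\{0,1\}^D$, and define
\[
z(x)=\frac1{\sqrt D}\sum_{i=1}^D(2x_i-1),\qquad \omega(z)=\sigma(1+z),\qquad \sigma(t)=\frac1{1+e^{-t}}.
\]
For a dispersion $\phi>0$ and any $\theta,\eta>0$, consider
\begin{equation}\label{eq:example}
p^*(y|x)=(1-\rho)\Big[\omega(z(x))f(y;\mu_1,\phi)+\{1-\omega(z(x))\}f(y;\mu_2,\phi)\Big]+\rho\,h(y;\theta,\eta).
\end{equation}
Many weak rating factors combine into a score of variance one, which shifts probability between two types of attritional claim. Nothing else depends on the covariates. We have $p^*\in\mathcal T_2(\sqrt D)$.

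For $q\in\mathcal C_g$, put
\begin{equation}\label{eq:S}
S(x)=\frac{\rho}{1-\rho}\sum_{j=1}^ge^{\alpha_j(x)}
=\frac{\text{odds of }\{Y>\tau\}\text{ under }p^*(\cdot|x)}{\text{odds of }\{Y>\tau\}\text{ under }q(\cdot|x)}.
\end{equation}
Thus $S(x)>K$ means that $q$ understates the odds of a large claim at $x$ by more than the factor $K$.

\section{Approximation properties}\label{sec:approx}

We state the lower bound first, then the upper bound, and then combine them.

\begin{theorem}\label{thm:lower}
For every $K\ge2$ there is a constant $c=c(K,\rho,\mu_1,\mu_2,\tau)>0$ with the following property. Let $\phi\le c$, $D\ge1/c$ and $2\le g\le e^{cD}$. Then every $q\in\mathcal C_g$ with $\TV(p^*,q)\le c$ satisfies
\begin{enumerate}[font={\bfseries},label={(\alph*)}]
\item $\PP(S(X)>K)\ge c\min\{1,\sqrt D/\log g\}$;
\item $\E[S(X)1\{S(X)>K\}]\ge c$.
\end{enumerate}
\end{theorem}

The proof follows a claim and its component while the score $z$ is moved up or down. When $\log g$ is small compared with $D$, the average unnormalized weight of a typical component changes exponentially along the way. Sums of exponentials are convex, whereas $\omega$ is not. Hence weight must be lost to the set where $S$ is large. The main step bounds this loss by a multiple of $\PP(S>K)\max\{1,\log g/\sqrt D\}$. A separate argument shows that the regressions $\beta_j$ cannot carry claims from one mode to the other.

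\begin{theorem}\label{thm:upper}
For every $k\ge2$ there is a constant $C_k$ with the following property. For every $D$, every distribution of $X$ on $\{0,1\}^D$, every $B\ge1$, $p\in\mathcal T_k(B)$ and $g\ge k$,
\[
\inf_{q\in\mathcal C_g}\KL(p,q)\le C_k\min\Big\{1,\frac{B}{\log g}\Big\}.
\]
\end{theorem}

The construction rests on one observation. Suppose that $R(x)$ is a sum of $m$ exponentials of affine functions. Giving the $l$-th expert of (\ref{eq:twostage}) the unnormalized weight
\begin{equation}\label{eq:lift}
e^{\gamma(x)+u_l(x)}R(x),\qquad l=1,\dots,k,
\end{equation}
defines a member of $\mathcal C_{km}$. Its conditional laws below and above $\tau$ are exactly right, and the odds of the body are multiplied by $N(x)R(x)$. So it suffices to approximate $1/N$.

\begin{corollary}\label{cor:example}
There are constants $c,C>0$, depending only on $\rho,\mu_1,\mu_2,\tau$, such that for $\phi\le c$, $D\ge1/c$ and $2\le g\le e^{cD}$,
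\[
c\min\Big\{1,\frac{\sqrt D}{\log g}\Big\}\le\inf_{q\in\mathcal C_g}d_H^2(p^*,q)\le\inf_{q\in\mathcal C_g}\KL(p^*,q)\le C\min\Big\{1,\frac{\sqrt D}{\log g}\Big\}
\]
and $\inf_{q\in\mathcal C_g}\chi^2(p^*,q)\ge c$. For $g\ge2^{D+1}$, all three infima are zero.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. For the lower bounds take $K=2$ in Theorem \ref{thm:lower}. If its hypothesis on $\TV$ fails, all three errors exceed a positive constant. Otherwise, note that the fitted tail probability is $\pi=\rho/\{\rho+(1-\rho)S\}$. Where $S>2$, we have
\[
(\sqrt\rho-\sqrt\pi)^2\ge\rho\{1-(2-\rho)^{-1/2}\}^2,\qquad (\rho-\pi)^2/\pi\ge\rho(1-\rho)^2S/4.
\]
Replacing $Y$ by $1\{Y>\tau\}$ cannot increase either divergence, so parts (a) and (b) give the two lower bounds.

The indicator of a subcube is the limit, as $t\to\infty$, of $\exp\{-t\times\text{number of violated constraints}\}$, and this exponent is affine in $x$. Using all $2^D$ singletons, we can let $R\to1/N$ pointwise in (\ref{eq:lift}). This proves the last claim.
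\end{proof}

In particular, for $\epsilon$ between $D^{-1/2}$ and a small constant, the least $g$ that achieves $\KL\le\epsilon$ satisfies $\log g\asymp\sqrt D/\epsilon$. For fixed $\epsilon$, this is far fewer than one component per tariff cell. Part (b) of Theorem \ref{thm:lower} shows how the saving is paid for: the cells with badly understated odds are rare, but they carry a fixed amount of the expected odds ratio.

No other two-stage model is harder, up to constants.

\begin{corollary}\label{cor:minimax}
Fix $k\ge2$ and $\tau$. There are $c,C>0$ such that for $B\ge1/c$ and $k\le g\le e^{cB^2}$,
\[
c\min\Big\{1,\frac B{\log g}\Big\}\le\sup\ \inf_{q\in\mathcal C_g}\KL(p,q)\le C\min\Big\{1,\frac B{\log g}\Big\},
\]
where the supremum is over $D$, the distribution of $X$ on $\{0,1\}^D$, and $p\in\mathcal T_k(B)$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:upper} with Corollary \ref{cor:example} for $D=\lfloor B^2\rfloor$, using $\mathcal T_2(B)\subset\mathcal T_k(B)$.
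\end{proof}

\section{Model estimation}\label{sec:est}

The lower bound concerns the model class, so it applies to every fitting method. Take $\phi$ and $D$ as in Corollary \ref{cor:example}, and observe $n$ claims from $p^*$, where $2\le n\le e^{cD}$. Any fitted model $\hat q$ of the form (\ref{eq:coupled}) with at most $n$ body components satisfies, for every sample,
\[
d_H^2(p^*,\hat q)\ge c\min\{1,\sqrt D/\log n\}.
\]
Such estimators are therefore inconsistent as soon as $D\ge(\log n)^2$, although $p^*$ belongs to a two-stage family with $O(D)$ parameters. This includes the group-fused LASSO and SCAD estimators of \citet{FTW}, with any tuning and any data-driven $g\le n$.

\begin{remark}\normalfont
One-way plots of fitted against observed tail frequencies need not reveal the problem. Adding the same affine function to all $\alpha_j$ changes only the tail probability $\pi(x)$. At a stationary point of the unpenalized likelihood, the residuals $1\{Y>\tau\}-\hat\pi(X)$ therefore sum to zero within each level of each included dummy, whatever the errors in individual tariff cells.
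\end{remark}

\begin{remark}\normalfont
There are two simple remedies. One is to fit (\ref{eq:twostage}) directly; its likelihood factorizes into the exceedance indicator, the body and the tail. The other is to keep one softmax gate but include $k$ copies of the Lomax component with shared parameters. The body logits $\gamma+u_l$ and the tail logits $u_l$ then reproduce (\ref{eq:twostage}) exactly. For $p^*$, one extra copy of the tail reduces the number of body components to two.
\end{remark}

\section{Discussions}\label{sec:disc}

Adding body components is a very slow way to undo the tie between body and tail in (\ref{eq:coupled}). For two-stage targets with dummy-coded covariates and a fixed number of components, the worst-case Kullback--Leibler error is of order $\min\{1,B/\log g\}$ in the range of Corollary \ref{cor:minimax}. This does not contradict the theorems of \citet{FTW}, which assume correct specification. It limits their extension to a growing number of covariates when the truth is a two-stage model.

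The lower bound is proved by contradiction, so its constants are not explicit, and we make no numerical claim about the Greek motor data analyzed in their paper. We use a small true dispersion to control the regressions inside the fitted components, and we do not know whether this assumption can be dropped. The order of the error between $g=e^{cD}$ and $g=2^{D+1}$ also remains open.

\begin{thebibliography}{99}
\bibitem[Andreas et~al.(2015)]{Andreas} J.~Andreas, M.~Rabinovich, D.~Klein and M.~I. Jordan. On the accuracy of self-normalized log-linear models. arXiv:1506.04147, 2015.
\bibitem[Chung et~al.(1986)]{CGFS} F.~R.~K. Chung, R.~L. Graham, P.~Frankl and J.~B. Shearer. Some intersection theorems for ordered sets and graphs. \emph{Journal of Combinatorial Theory, Series A}, 43:23--37, 1986.
\bibitem[Fung et~al.(2019)]{FBL} T.~C. Fung, A.~L. Badescu and X.~S. Lin. A class of mixture of experts models for general insurance: Theoretical developments. \emph{Insurance: Mathematics and Economics}, 89:111--127, 2019.
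\bibitem[Fung and Tseung(2022)]{FT} T.~C. Fung and S.~C. Tseung. Mixture of experts models for multilevel data: Modelling framework and approximation theory. arXiv:2209.15207, 2022.
\bibitem[Fung et~al.(2021)]{FTW} T.~C. Fung, G.~Tzougas and M.~V. W\"uthrich. Mixture composite regression models with multi-type feature selection. arXiv:2103.07200, 2021.
\bibitem[Jiang and Tanner(1999)]{JT} W.~Jiang and M.~A. Tanner. Hierarchical mixtures-of-experts for exponential family regression models: Approximation and maximum likelihood estimation. \emph{Annals of Statistics}, 27:987--1011, 1999.
\bibitem[Jordan and Jacobs(1994)]{JJ} M.~I. Jordan and R.~A. Jacobs. Hierarchical mixtures of experts and the EM algorithm. \emph{Neural Computation}, 6:181--214, 1994.
\bibitem[Mendes and Jiang(2012)]{MJ} E.~F. Mendes and W.~Jiang. On convergence rates of mixtures of polynomial experts. \emph{Neural Computation}, 24:3025--3051, 2012.
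\bibitem[Mont\'ufar and Morton(2015)]{MM} G.~Mont\'ufar and J.~Morton. When does a mixture of products contain a product of mixtures? \emph{SIAM Journal on Discrete Mathematics}, 29:321--347, 2015.
\bibitem[Norets(2010)]{Norets} A.~Norets. Approximation of conditional densities by smooth mixtures of regressions. \emph{Annals of Statistics}, 38:1733--1766, 2010.
\bibitem[O'Donnell and Wimmer(2007)]{OW} R.~O'Donnell and K.~Wimmer. Approximation by DNF: Examples and counterexamples. In \emph{Automata, Languages and Programming (ICALP)}, 195--206, 2007.
\bibitem[Reynkens et~al.(2017)]{Reynkens} T.~Reynkens, R.~Verbelen, J.~Beirlant and K.~Antonio. Modelling censored losses using splicing: A global fit strategy with mixed Erlang and extreme value distributions. \emph{Insurance: Mathematics and Economics}, 77:65--77, 2017.
\bibitem[Talagrand(1996)]{Talagrand} M.~Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica}, 16:243--258, 1996.
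\end{thebibliography}

\begin{appendices}
\section{Proofs for Section \ref{sec:approx}}\label{apx}

\subsection{Standing assumptions and notation}\label{apx:setup}

Suppose that Theorem \ref{thm:lower} fails for some $K\ge2$. Choose a counterexample for each $c=1,\frac12,\frac13,\dots$, and suppress the index. In Sections \ref{apx:setup} to \ref{apx:lower}, all limits are along this sequence, and estimates are understood to hold for all sufficiently late members. Put
\[
w=\max\{\log g,\sqrt D\},\qquad \varepsilon=\PP(S(X)>K).
\]
Then $D\to\infty$, $\phi\to0$, $\TV(p^*,q)\to0$ and $w/D\to0$. After passing to a subsequence, one of the following holds:
\begin{enumerate}[font={\bfseries},label={A\arabic*.}]
\item $\varepsilon w/\sqrt D\to0$.
\item $\E[S(X)1\{S(X)>K\}]\to0$.
\end{enumerate}
We derive a contradiction in both cases.

Write $F_j(x)=\rho e^{\alpha_j(x)}/(1-\rho)$, so that $S=\sum_jF_j$. Let $J$ be a random index with $\PP(J=j|X)=F_j(X)/S(X)$. Denote the coefficients of $x_i$ in $\alpha_j$ and $\beta_j$ by $\alpha_{ji}$ and $\beta_{ji}$, and put $m_{ji}=\tanh(\alpha_{ji}/2)$. Then
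\begin{equation}\label{eq:product}
F_j(x)\propto\prod_{i=1}^D\{1+m_{ji}(2x_i-1)\}.
\end{equation}
Finally, let $b_l=\log\mu_l$ and $\bar b=(b_1+b_2)/2$, and let $Z$ be standard normal.

\subsection{Preliminary lemmas}

\begin{lemma}\label{lm:limit}
We have $S(X)\to1$ in probability. Moreover, $(z(X),\beta_J(X))$ converges in distribution to $(Z,b)$, where, given $Z$, the variable $b$ equals $b_1$ with probability $\omega(Z)$ and $b_2$ otherwise.
\end{lemma}

\begin{proof}
Since $\TV\to0$, the fitted tail probability tends to $\rho$ in mean. This gives the first claim. Draw $Y'$ from $f(\cdot\,;e^{\beta_J(X)},\phi_J)$, so that given $X$ it follows the fitted law conditioned on the body. The mean total variation distance between the true and the fitted conditional body laws is at most $2\TV/(1-\rho)$. As $\phi\to0$, the central limit theorem shows that $(z(X),\log Y')$ converges in distribution to $(Z,b)$.

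It remains to show that $\log Y'-\beta_J(X)\to0$ in probability. Given $(X,J)$, the density of $\log Y'$ increases up to $\min\{\beta_J(X),\log\tau\}$ and is non-increasing afterwards. Let $0<\delta'<\delta<\log\tau-b_2$. If $|\beta_J(X)-b_l|>\delta$, this density is monotone on $[b_l-\delta,b_l+\delta]$. It is then at most $1/(\delta-\delta')$ on $[b_l-\delta',b_l+\delta']$. Since $\log Y'$ lies within $\delta'$ of $\{b_1,b_2\}$ with probability tending to one,
\[
\limsup\PP(|\log Y'-\beta_J(X)|>2\delta)\le4\delta'/(\delta-\delta').
\]
Now let $\delta'\to0$.
\end{proof}

We use the following standard form of Poisson approximation twice.

\begin{lemma}\label{lm:poisson}
Let $0\le q_i\le\bar q\le1/4$ and $u_i=e^{\ii t_i}-1$ with $t_i\in\mathbb R$. Then
\[
\Big|\prod_i(1+q_iu_i)-\exp\Big\{\sum_iq_iu_i\Big\}\Big|\le2\bar q.
\]
\end{lemma}

\begin{proof}
Put $A=-\mathrm{Re}\sum_iq_iu_i=\frac12\sum_iq_i|u_i|^2$. Since $|\log(1+\zeta)-\zeta|\le|\zeta|^2$ for $|\zeta|\le1/2$, the left side is at most $e^{-A}(e^{2\bar qA}-1)\le2\bar qAe^{-A/2}\le2\bar q$.
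\end{proof}

The next lemma shows that the components actually in use have moderate coefficients $m_{ji}$.

\begin{lemma}\label{lm:regular}
$\sum_im_{Ji}^2+|\sum_im_{Ji}|=O_P(w)$.
\end{lemma}

\begin{proof}
Fix $t\in(0,1)$ and put $r=t/w$. Let the random set $I$ contain each coordinate independently with probability $r$, independently of $(X,J)$. Obtain $X^+$ and $X^-$ from $X$ by setting the coordinates in $I$ to one and to zero, respectively. The densities of $X^\pm$ relative to the uniform law have second moment $(1+r^2)^D\le e$. By the Cauchy--Schwarz inequality and Lemma \ref{lm:limit}, $S(X^\pm)\to1$ in probability. Since
\[
\E\big[e^{\alpha_J(X^\pm)-\alpha_J(X)}\,\big|\,X,I\big]=S(X^\pm)/S(X),
\]
Markov's inequality and bounded convergence give, for every $L>0$,
\begin{equation}\label{eq:increment}
\limsup\PP\big(\alpha_J(X^\pm)-\alpha_J(X)>L\big)\le e^{-L}.
\end{equation}

Next we use Shearer's entropy argument \citep{CGFS}. Let $\mathsf H$ denote Shannon entropy. For a fixed set $I$, the chain rule gives
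\[
|I|\log2-\mathsf H(X_I|J)\le\sum_{i\in I}\{\log2-\mathsf H(X_i|X_1,\dots,X_{i-1},J)\}.
\]
The average of the right side over $I$ is $r\{D\log2-\mathsf H(X|J)\}\le r\log g\le t$. By Pinsker's inequality, $(J,I,X_I)$ is within total variation distance $\sqrt t$ of $(J,I,X'_I)$, where $X'$ is uniform and independent of $(J,I)$.

The two increments in (\ref{eq:increment}) are $\sum_{i\in I}\alpha_{Ji}(1-X_i)$ and $-\sum_{i\in I}\alpha_{Ji}X_i$. With $X'$ in place of $X$, they are distributed as $W$ and $-W$. Here $W=\sum_i\alpha_{Ji}\xi_i$, and the $\xi_i$ are independent Bernoulli$(r/2)$ variables, independent of $J$. Choose $L$ with $2e^{-L}\le\sqrt t$. Then $\limsup\PP(|W|>L)\le3\sqrt t$. Hence, outside an event of probability at most $24\sqrt t+o(1)$, the index $J$ takes a value $j$ with $\PP(|W|>L\,|\,J=j)\le1/8$.

Fix such a $j$ and put $s_0=1/(4L)$. The conditional characteristic function of $W$ is within $1/2$ of one on $[0,s_0]$. By Lemma \ref{lm:poisson}, the function
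\[
\Lambda(s)=\frac r2\sum_i(e^{\ii s\alpha_{ji}}-1)
\]
satisfies $|e^{\Lambda(s)}-1|\le2/3$ on this interval. Since $\Lambda$ is continuous and $\Lambda(0)=0$, it follows that $|\Lambda(s)|\le\log3$ there.

Average the real part of $\Lambda$ over $[0,s_0]$. As $1-(\sin a)/a$ is at least a constant times $\min\{1,a^2\}$, we obtain $\sum_i\min\{1,\alpha_{ji}^2\}\le C_L/r$. This bounds $\sum_im_{ji}^2$. The imaginary part at $s_0$ gives $|\sum_i\sin(s_0\alpha_{ji})|\le4/r$, and
\[
|\tanh(a/2)-\sin(s_0a)/(2s_0)|\le C_L\min\{1,a^2\},\qquad a\in\mathbb R.
\]
Thus $\sum_im_{ji}^2+|\sum_im_{ji}|\le C'_Lw/t$. Since $t$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{apx:lower}

Choose $v$ with $v/w\to\infty$ so slowly that $v/D\to0$ and, under \textbf{A1}, also $\varepsilon v/\sqrt D\to0$. Define
\[
\mathcal J=\Big\{j:\sum_im_{ji}^2\le v,\ \Big|\sum_im_{ji}\Big|\le v\Big\},\qquad \tilde S=\sum_{j\in\mathcal J}F_j\le S.
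\]
By Lemmas \ref{lm:limit} and \ref{lm:regular}, there is a sequence $\delta\to0$ for which the event $G=\{J\in\mathcal J,\ |S(X)-1|\le\delta\}$ has probability tending to one.

Fix $H>0$ and put $T=2H/\sqrt D$. Below, $C$ denotes constants depending only on $K$ and $H$. Given $(X,J)$, define a process $X(t)$, $0\le t\le T$, with $X(0)=X$. Ones stay fixed, and each zero coordinate $i$ independently turns into a one at rate $p_{Ji}(t)$, where
\[
p_{ji}(t)=\sigma(\alpha_{ji}+t).
\]
The score $z(X(t))$ is non-decreasing, and its expected total increase is at most $2\sqrt D\,T=4H$. Hence
\begin{equation}\label{eq:tight}
\sup_{t\le T}|z(X(t))|=O_P(1).
\end{equation}

Let $P_t$ be the product law on the cube with all means $\sigma(t)$. Then
\begin{equation}\label{eq:tilt}
\frac{P_t(x)}{P_0(x)}=\frac{\exp\{t\sqrt D\,z(x)/2\}}{\cosh^D(t/2)}\le e^{H|z(x)|},\qquad0\le t\le T.
\end{equation}
Let $Q_{j,t}$ be the product law with means $p_{ji}(t)$. Since $p_{ji}'=p_{ji}(1-p_{ji})$, the dynamics with index $j$ carry $Q_{j,0}$ to $Q_{j,t}$. Furthermore, $F_j(x)P_t(x)=N_j(t)Q_{j,t}(x)$, where $N_j(t)=\sum_xF_j(x)P_t(x)$. Put $\kappa_j=\frac12\sum_im_{ji}$. By (\ref{eq:product}), uniformly in $j\in\mathcal J$ and $t\le T$,
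\[
\frac{N_j(t)}{N_j(0)}=\prod_i\{1+m_{ji}\tanh(t/2)\}=\exp\{\kappa_jt+O(T^2v)\}=e^{\kappa_jt+o(1)}.
\]
At time zero we have $\PP(G,J=j,X=x)\le N_j(0)Q_{j,0}(x)/(1-\delta)$. The dynamics preserve this domination, so
\[
\PP(G,J=j,X(t)=x)\le e^{-\kappa_jt+o(1)}F_j(x)P_t(x).
\]

Define the weights $\lambda_j^\pm=\min\{2,e^{\pm\kappa_jT}\}$ and the finite measure $M(A)=\E[\lambda_J^+1_G1_A]$. We have $\lambda_j^+\le2e^{\kappa_jt}$ for $0\le t\le T$, and $\lambda_j^+\le e^{\kappa_jT}$. Therefore
\begin{equation}\label{eq:dom}
M(J=j,X(t)=x)\le c_tF_j(x)P_t(x)1\{j\in\mathcal J\},
\end{equation}
with $c_t=3$ for $t<T$ and $c_T=1+o(1)$.

This bound is useful only where $\tilde S$ is bounded, so we must show that the process rarely leaves that region. Fix a twice continuously differentiable $\Psi:[0,\infty)\to[0,1]$ that vanishes on $[0,K]$ and equals one on $[K+1,\infty)$. Let $x^i$ be $x$ with coordinate $i$ flipped. The generator of the process, applied to $\Psi\circ\tilde S$, is
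\[
\mathcal G_{j,t}(x)=\sum_{i:x_i=0}p_{ji}(t)\{\Psi(\tilde S(x^i))-\Psi(\tilde S(x))\}.
\]

\begin{lemma}\label{lm:flux}
There is a function $a\ge0$ on the cube with $\E a(X)\le Cv\varepsilon+2De^{-\sqrt D/4}$ such that
\[
\mathcal G_{j,t}(x)\le a(x)1\{\tilde S(x)<K+1\}\qquad\text{for all }j\in\mathcal J,\ 0\le t\le T\text{ and }x.
\]
\end{lemma}

\begin{proof}
If $\tilde S(x)\ge K+1$, then $\mathcal G_{j,t}(x)\le0$. For the other points, define
\[
A_i(x)=\sum_{j\in\mathcal J}m_{ji}F_j(x),\qquad V_i(x)=\sum_{j\in\mathcal J}m_{ji}^2\frac{F_j(x)}{\tilde S(x)},\qquad U_i(x)=V_i(x)1\{\tilde S(x)>K\}
\]
on the whole cube. Then $|A_i|\le\tilde S\sqrt{V_i}\le\tilde S$ and $\sum_iV_i\le v$.

Let $x_i=0$, $s=\tilde S(x)<K+1$ and $s'=\tilde S(x^i)$. Applying the identity $F_j(x^i)-F_j(x)=m_{ji}\{F_j(x^i)+F_j(x)\}$ twice gives
\begin{equation}\label{eq:edge}
s'-s=2A_i(x)+sV_i(x)+s'V_i(x^i)=2A_i(x^i)-sV_i(x)-s'V_i(x^i).
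\end{equation}
In particular,
\begin{equation}\label{eq:edge2}
-2s\sqrt{V_i(x)}\le s'-s\le2s'\sqrt{V_i(x^i)}.
\end{equation}
We claim that
\begin{equation}\label{eq:taylor}
\Psi(s')-\Psi(s)\le2\Psi'(s)A_i(x)+C\{U_i(x)+U_i(x^i)\}.
\end{equation}
There are four cases.
\begin{itemize}
\item If $s\le K$, then $\Psi(s)=\Psi'(s)=0$, and only $s'>K$ needs attention. In that case $\Psi(s')\le C\{(s'-K)/s'\}^2\le4CV_i(x^i)$ by (\ref{eq:edge2}).
\item If $s>K\ge s'$, the left side of (\ref{eq:taylor}) is non-positive. Also $|\Psi'(s)|\le C(s-K)\le C(s-s')$, so (\ref{eq:edge2}) bounds $|\Psi'(s)A_i(x)|$ by a multiple of $V_i(x)$.
\item If $s>K$ and $K<s'\le K+2$, the left side is at most $\Psi'(s)(s'-s)+C(s'-s)^2$. Insert (\ref{eq:edge}) into the first term and (\ref{eq:edge2}) into the second.
\item If $s>K$ and $s'>K+2$, then $V_i(x^i)\ge(2K+4)^{-2}$ by (\ref{eq:edge2}). The left side and $\Psi'(s)A_i(x)$ are bounded, so a large $C$ suffices.
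\end{itemize}

It remains to sum the first-order terms. Let $\mathcal X$ be the set of $x$ with $|\sum_im_{li}(2x_i-1)|\le v$ for all $l\in\mathcal J$. Hoeffding's inequality and a union bound give
\[
\PP(X\notin\mathcal X)\le2ge^{-v/2}\le2e^{-\sqrt D/4}.
\]
For $x\in\mathcal X$ and $l\in\mathcal J$ we have $|\sum_{i:x_i=0}m_{li}|\le v$. Moreover, $|p_{ji}(t)-(1+m_{ji})/2|\le T/4$. Thus, for $j,l\in\mathcal J$,
\[
\Big|\sum_{i:x_i=0}p_{ji}(t)m_{li}\Big|\le\frac v2+\frac12\sum_i|m_{ji}m_{li}|+\frac{DT}4\le(1+H)v.
\]
Consequently $|\sum_{i:x_i=0}p_{ji}(t)A_i(x)|\le(K+1)(1+H)v$. Multiply (\ref{eq:taylor}) by $p_{ji}(t)\in[0,1]$ and sum over the zero coordinates. Outside $\mathcal X$, use $\mathcal G_{j,t}\le D$. This proves the pointwise bound with
\[
a(x)=Cv1\{\tilde S(x)>K\}+C\sum_{i=1}^D\{U_i(x)+U_i(x^i)\}+D1\{x\notin\mathcal X\}.
\]
The uniform law is invariant under each flip, so $\sum_i\E U_i(X^i)=\sum_i\E U_i(X)\le v\varepsilon$. The bound on $\E a(X)$ follows.
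\end{proof}

\begin{lemma}\label{lm:transfer}
For $t\in\{0,T/2,T\}$, the distance from $\beta_J(X(t))$ to $\{b_1,b_2\}$ tends to zero in $M$-measure. Moreover,
\[
\limsup M\big(\beta_J(X(T))<\bar b\big)\le\E\,\omega(Z+H).
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:noescape}
M\big(\tilde S(X(t))\ge K+1\big)\to0.
\end{equation}
Fix $L>0$, and let $T_L$ be the first time at which $|z(X(\cdot))|>L$, with $T_L=\infty$ if there is none. By (\ref{eq:tight}), it suffices to prove (\ref{eq:noescape}) on the event $\{T_L=\infty\}$. Under \textbf{A2}, (\ref{eq:tilt}) and (\ref{eq:dom}) bound the measure in question by $3e^{HL}\E[S(X)1\{S(X)>K\}]\to0$. Under \textbf{A1}, apply Dynkin's formula conditionally on $(X,J)$. Together with Lemma \ref{lm:flux}, (\ref{eq:tilt}) and (\ref{eq:dom}), it bounds the measure by
\begin{align*}
\int\Psi\big(\tilde S(X(t\wedge T_L))\big)\,dM
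&\le2\varepsilon+3\int_0^T\sum_{x:\,|z(x)|\le L,\ \tilde S(x)<K+1}a(x)\tilde S(x)P_s(x)\,ds\\
&\le2\varepsilon+3(K+1)e^{HL}\,T\,\E a(X).
\end{align*}
This tends to zero because $Tv\varepsilon=2H\varepsilon v/\sqrt D\to0$. Hence (\ref{eq:noescape}) holds.

Now let $A$ be any set of pairs $(j,x)$, and sum (\ref{eq:dom}) over those pairs in $A$ with $|z(x)|\le L$ and $\tilde S(x)<K+1$. The points with $|S(x)-1|>\delta$ contribute at most $3(K+1)e^{HL}\PP(|S(X)-1|>\delta)=o(1)$. At the other points, $F_j(x)\le(1+\delta)\PP(J=j|X=x)$. With (\ref{eq:noescape}) we obtain
\[
M\big((J,X(t))\in A,\ |z(X(t))|\le L\big)\le c_t\,\E\Big[\frac{P_t(X)}{P_0(X)}1\{(J,X)\in A,\ |z(X)|\le L\}\Big]+o(1).
\]
For the first assertion, let $A$ consist of the pairs for which $\beta_j(x)$ is farther than a fixed positive distance from $\{b_1,b_2\}$. The right side tends to zero by Lemma \ref{lm:limit}. For the second, let $A=\{\beta_j(x)<\bar b\}$ and $t=T$. By Lemma \ref{lm:limit} and (\ref{eq:tilt}), the right side tends to
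\[
\E\big[e^{HZ-H^2/2}\omega(Z)1\{|Z|\le L\}\big]\le\E\,\omega(Z+H).
\]
In both cases, let $L\to\infty$ and use (\ref{eq:tight}).
\end{proof}

\begin{lemma}\label{lm:label}
$M\big(\beta_J(X)<\bar b\le\beta_J(X(T))\big)\to0$.
\end{lemma}

\begin{proof}
Put $s=\pi/\{2(b_2-b_1)\}$ and $u_i=e^{\ii s\beta_{Ji}}-1$. Sums and products in this proof run over the coordinates with $X_i=0$. We have
\[
\psi_t:=\E\big[e^{\ii s\{\beta_J(X(t))-\beta_J(X)\}}\,\big|\,X,J\big]=\prod_i\{1+q_i(t)u_i\},
\]
where
\[
q_i(t)=1-\exp\Big\{-\int_0^tp_{Ji}(r)\,dr\Big\}=tp_{Ji}(0)\{1+O(T)\},\qquad q_i(t)\le T.
\]
Let $\Lambda=2\sum_iq_i(T/2)u_i$, $\Lambda'=\sum_iq_i(T)u_i$ and $A=-\mathrm{Re}\,\Lambda=\sum_iq_i(T/2)|u_i|^2$. By the Cauchy--Schwarz inequality,
\[
|\Lambda'-\Lambda|\le CT\sum_iq_i(T/2)|u_i|\le CT\sqrt{DTA}=O(D^{-1/4})\sqrt A.
\]
Hence $|e^{\Lambda'}-e^\Lambda|\le e^{-A}(e^{|\Lambda'-\Lambda|}-1)=O(D^{-1/4})$, uniformly in $A$. Lemma \ref{lm:poisson} now gives
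\begin{equation}\label{eq:square}
\psi_T-\psi_{T/2}^2\to0\quad\text{uniformly in }(X,J).
\end{equation}

Let $r_t=\PP(\beta_J(X(t))\ge\bar b\,|\,X,J)$. The remaining limits are in $L^1$ of the restriction of $M$ to $\{\beta_J(X)<\bar b\}$. This measure has a bounded density that depends only on $(X,J)$. The first assertion of Lemma \ref{lm:transfer} therefore yields
\[
\psi_t-(1-r_t+\ii r_t)\to0,\qquad t\in\{T/2,T\}.
\]
The real and imaginary parts of $1-r+\ii r$ add up to $1$, while those of its square add up to $1-2r^2$. So (\ref{eq:square}) forces $r_{T/2}\to0$. Then $\psi_{T/2}\to1$, hence $\psi_T\to1$, and hence $r_T\to0$. This is the assertion.
\end{proof}

We can now finish the proof. Lemmas \ref{lm:transfer} and \ref{lm:label} give
\[
\limsup\E\big[\lambda_J^+1_G1\{\beta_J(X)<\bar b\}\big]\le\E\,\omega(Z+H).
\]
Recode every covariate as $1-x_i$. This changes the signs of $z$, $m_{ji}$ and $\kappa_j$, replaces $\omega(z)$ by $\omega(-z)$ in Lemma \ref{lm:limit}, and leaves $\mathcal J$ and $G$ unchanged. The particular form of $\omega$ has not been used so far, so the same argument gives
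\[
\limsup\E\big[\lambda_J^-1_G1\{\beta_J(X)<\bar b\}\big]\le\E\,\omega(Z-H).
\]
Since $\lambda_j^++\lambda_j^-\ge2$, adding these bounds and using Lemma \ref{lm:limit} yields
\[
2\,\E\,\omega(Z)\le\E\,\omega(Z+H)+\E\,\omega(Z-H)\qquad\text{for every }H>0.
\]
The right side tends to one as $H\to\infty$. The left side equals $2\,\E\,\sigma(1+Z)>2\,\E\,\sigma(Z)=1$. This contradiction proves Theorem \ref{thm:lower}.

\subsection{Proof of Theorem \ref{thm:upper}}

The notation of this subsection is independent of the preceding three, and $C$ depends only on $k$. Put $w=\lfloor(\log g)/(4k)\rfloor$.

Giving each of the $k$ experts the unnormalized weight $e^{\gamma(x)}/k$ yields $q\ge p/k$, so that $\KL\le\log k$. This settles the case $w<6B$, in which $\log g<28kB$. Assume from now on that $\delta:=3B/w\le1/2$. We must achieve $\KL\le C\delta$.

Consider the model (\ref{eq:lift}) and write $S=NR$. Its divergence from $p$ at $x$ is that between two Bernoulli laws whose logits differ by $\log S(x)$. The first two derivatives of $t\mapsto\log(1+e^t)$ lie in $[0,1]$, so this divergence is at most
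\[
\ell(S(x)):=\min\{\log^2S(x),|\log S(x)|\}.
\]
We first construct a random function $R>0$ with $\E\,\ell(N(x)R(x))\le C\delta$ at every fixed $x$. We then convert it into a sum of exponentials.

\medskip\noindent\textbf{Random clauses.}
Let
\[
q_l(x)=\frac12-\frac{u_l(x)-a_{l0}}{4B}\in\Big[\frac14,\frac34\Big].
\]
A random \emph{test} for class $l$ is, with probability $|a_{li}|/(2B)$, the function $1\{2x_i-1=-\mathrm{sign}\,a_{li}\}$. With the remaining probability it is the constant zero or the constant one, each equally likely. Its mean at $x$ is $q_l(x)$. A \emph{clause} is a product of $w$ independent tests. For $0\le r<2w$, let
\[
U_{l,r}(x)=\frac{\text{sum of }2^r\text{ independent clauses at }x}{2^rq_l(x)^w},
\]
with all clauses drawn independently. Put $U_{l,2w}=1$.

Define $s_l(r)=a_{l0}+2B-4B\,2^{-r/w}$ for real $r\in[0,2w]$. This function is increasing and $\delta$-Lipschitz. Define the cells $I_{l,r}=[s_l(r),s_l(r+1))$ for integers $0\le r<2w$, and $I_{l,2w}=[s_l(2w),\infty)$. Let $\lambda$ be the measure on $\mathbb R^k$ with density
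\[
k!\,e^{s_1+\dots+s_k}\,(e^{s_1}+\dots+e^{s_k})^{-k-1}.
\]
Successive integration gives $\lambda\{s:s_l\ge u_l\text{ for all }l\}=1/\sum_le^{u_l}$ for every $u\in\mathbb R^k$. We set
\begin{equation}\label{eq:R}
R(x)=\sum_{r_1,\dots,r_k=0}^{2w}\lambda(I_{1,r_1}\times\dots\times I_{k,r_k})\prod_{l=1}^kU_{l,r_l}(x).
\end{equation}
The term with all $r_l=2w$ ensures that $R>0$.

Fix $x$ and omit it from the notation. Put $r_l^*=-w\log_2q_l\in(0,2w]$, so that $u_l=s_l(r_l^*)$. Call $d=r_l^*-r$ the \emph{depth} of the cell $I_{l,r}$. For $r<2w$, the numerator of $U_{l,r}$ is binomial with mean $2^{-d}$. Hence
\begin{equation}\label{eq:moments}
\E U_{l,r}=1,\qquad\mathrm{Var}\,U_{l,r}\le2^d,\qquad\E\sqrt{U_{l,r}}\le2^{-d/2},
\end{equation}
where the last bound uses $\sqrt n\le n$ for integers $n\ge0$.

We also need a density bound. Let $y\ge0$, and restrict the measure $N\lambda$ to $\{s:s_l\ge u_l-y\text{ for all }l\}$. For a non-empty set $A\subset\{1,\dots,k\}$, the marginal density of $(s_l)_{l\in A}$ on its support is
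\begin{equation}\label{eq:marginal}
\frac{N\,|A|!\,\prod_{l\in A}e^{s_l}}{\big(\sum_{l\in A}e^{s_l}+\sum_{l\notin A}e^{u_l-y}\big)^{|A|+1}}\le k!\,e^y.
\end{equation}

Put $d_0=\log_2(1/\delta)$, so that $d_0\ge1$ and $\delta d_0\le1$. Split $S=NR=S_1+S_2$, where $S_1$ collects the terms of (\ref{eq:R}) in which all depths are at most $d_0$.

\medskip\noindent\textbf{The main term.}
Let $V_l(s)$ equal $U_{l,r}$ on each cell $I_{l,r}$ of depth at most $d_0$, and zero elsewhere. Put $\Delta_l(s)=V_l(s)-1\{s\ge u_l\}$. This function vanishes on the last cell, on the cells of depth greater than $d_0$, and below the first cell. In particular, it vanishes for $s<u_l-1$.

Every other cell has length at most $\delta$. On such a cell, of depth $d$, (\ref{eq:moments}) gives $\E\Delta_l(s)^2\le2^{d+1}$; note that $s<u_l$ implies $d>0$. Summing a geometric series,
\[
\int\{\E\Delta_l(s)^2\}^{1/2}\,ds\le C\delta\,2^{d_0/2}=C\sqrt\delta.
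\]
Expanding $\prod_lV_l(s_l)$ gives
\[
S_1-1=\sum_{A\ne\emptyset}\int\prod_{l\in A}\Delta_l(s_l)\prod_{l\notin A}1\{s_l\ge u_l\}\,N\lambda(ds).
\]
Independence across $l$, Minkowski's inequality and (\ref{eq:marginal}) with $y=1$ now yield
\begin{equation}\label{eq:S1}
\E(S_1-1)^2\le C\delta.
\end{equation}

\medskip\noindent\textbf{Rare large values.}
Group the terms of $S_2$ by a cell of greatest depth. This gives $S_2\le\sum U_{l,r}W_{l,r}$, summed over the cells $I_{l,r}$ of depth $d>d_0$. Here $W_{l,r}$ is the sum of
\[
N\lambda(I_{1,r_1}\times\dots\times I_{k,r_k})\prod_{l'\ne l}U_{l',r_{l'}}
\]
over the indices with $r_l=r$ and all depths at most $d$. It is independent of $U_{l,r}$. The boxes involved lie in $\{s:s_{l'}\ge u_{l'}-\delta d\text{ for all }l'\}$, so (\ref{eq:marginal}) gives $\E W_{l,r}\le k!\,\delta e^{\delta d}$. By subadditivity of the square root and (\ref{eq:moments}),
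\begin{equation}\label{eq:S2}
\E\sqrt{S_2}\le C\sqrt\delta\sum_{l=1}^k\ \sum_{r:\,r_l^*-r>d_0}(e^\delta/2)^{(r_l^*-r)/2}\le C\sqrt\delta\,(e^\delta/2)^{d_0/2}\le C\delta.
\end{equation}
The geometric series converges uniformly because $\delta\le1/2<\log2$.

\medskip\noindent\textbf{Small values.}
Define
\[
\Gamma=\delta\sum_{l=1}^k\ \sum_{r_l^*-1<r<2w}(r+1-r_l^*)\,1\{U_{l,r}<1/2\}.
\]
Every cell $I_{l,r}$ that meets $[u_l+\Gamma,\infty)$ has $U_{l,r}\ge1/2$. Therefore $S\ge2^{-k}e^{-\Gamma}$. Chebyshev's inequality gives $\PP(U_{l,r}<1/2)\le4\cdot2^{r_l^*-r}$, so $\E\Gamma\le C\delta$.

If $S\ge1/2$, then
\[
\ell(S)\le C\min\{(S-1)^2,|S-1|^{1/2}\}\le4C\{(S_1-1)^2+\sqrt{S_2}\}.
\]
If $S<1/2$, then $S_1<1/2$ and $\ell(S)\le k\log2+\Gamma\le4k(S_1-1)^2+\Gamma$. With (\ref{eq:S1}) and (\ref{eq:S2}) we obtain $\E\,\ell(S(x))\le C\delta$ for every $x$. Averaging over the covariates, we can fix a realization of the clauses for which $\E\,\ell(S(X))\le C\delta$.

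\medskip\noindent\textbf{Conversion into exponentials.}
For $q\in[1/4,3/4]$, write
\[
q^{-w}=\int_0^\infty e^{-tq}\frac{t^{w-1}}{(w-1)!}\,dt.
\]
Discarding $t>4w/\delta$ loses at most a fraction $\delta$ of the integral, by Markov's inequality. Rounding $t$ down to a multiple of $\delta$ in the factor $e^{-tq}$ multiplies the integral by a number in $[1,e^\delta]$. Thus $q_l(x)^{-w}$ can be replaced, up to a factor in $[e^{-2\delta},e^{2\delta}]$, by a sum of at most $4w/\delta^2+1\le w^3$ exponentials of affine functions. This changes $\log R$ by at most $2k\delta$, and $\ell(S)$ by at most $4k\delta$.

Each product of clauses is zero or the indicator of a subcube. As in the proof of Corollary \ref{cor:example}, such an indicator is a pointwise limit of single exponentials of affine functions. The cube is finite and $R>0$, so this replacement adds an arbitrarily small error.

The resulting function $R$ has at most $(4^ww^3)^k$ terms. The model (\ref{eq:lift}) therefore has at most $k(4^ww^3)^k\le e^{4kw}\le g$ body components. Its Kullback--Leibler error is at most $C\delta\le C_kB/\log g$, which proves Theorem \ref{thm:upper}.

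\end{appendices}
\end{document}
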